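# Which Non-Local Weights Remove a Mixture of Gaussian and Impulse Noises?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-local filters for mixed noise average the centers of similar patches, with weights designed to discard impulses. We ask for which weights such a mean converges to the true gray level. The similar patches are supposed known, and each weight is a nonnegative function of the two patches compared. For Gaussian noise of variance $\sigma^2>0$ and impulses of probability $p<1$, uniform on $[0,L]$, consistency on an open set of patches is possible if and only if $pL^2\le24(1-p)\sigma^2$, even if the weights may vary with the number of patches. We find all the fixed integrable weights which are consistent. Those of the Non-Local Mixed Filter are not among them. We then study the least worst-case bias of fixed weights as $\sigma\to0$ with $p>0$ fixed. It has a phase transition at the local contrast $(3(1-p)L\sigma^2/p)^{1/3}$. Above this contrast we obtain the exact constant. Below it, if the local gray level is given to the filter, the bias is exponentially small and we obtain the exact exponent.

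## 1 INTRODUCTION

Our purpose is to decide whether the convergence theory of the Non-Local Means Filter (NL-means) of Buades et al. (2005) can be extended, by any choice of weights, to a mixture of Gaussian and random impulse noises.

We begin with the noise model. The original image $u$ takes values in $[0,L]$, usually with $L=255$. Gaussian noise of variance $\sigma^2>0$ is added. Then each pixel is replaced, with probability $p<1$, by a uniform value in $[0,L]$. Put $q=1-p$ and let $\phi_\sigma$ be the density of $N(0,\sigma^2)$. The noisy values $v(i)$ are independent with densities $f_{u(i)}$, where
$$f_r(y)=q\,\phi_\sigma(y-r)+\frac pL\mathbf 1_{[0,L]}(y).\tag{1}$$

For Gaussian noise, the similarity principle of Li et al. (2011) says that NL-means, restricted to similar patches and with the central pixel left out of the weights, converges to $u(i)$. Rates of convergence are given in (Hu et al., 2012; Hu et al., 2016). Risk bounds for particular weights under additive noise are proved in (Arias-Castro et al., 2012).

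For mixed noise, Hu et al. (2012) propose the Non-Local Mixed Filter (NLMixF). It uses the ROAD statistic of Garnett et al. (2005) to give small weights to impulses. Its justification is heuristic: once the impulses are discarded, the Gaussian theorems should apply to what remains. The same reasoning appears in (Jin et al., 2012; Hu et al., 2016), whereas Delon and Desolneux (2013) replace the mean by a maximum likelihood estimator. In robust statistics, reweighted least squares estimators are known to inherit the rate of the initial estimator (He and Portnoy, 1992). To our knowledge, neither the class of consistent weights nor the least bias over all weights has been determined.

We first (cf. Section 2) give a necessary and sufficient condition for the similarity principle to hold under mixed noise, and describe the weights which satisfy it. We then (cf. Section 3) compute the least bias for small $\sigma$. The proofs are in Section 4.

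## 2 CONSISTENCY THEOREMS FOR WEIGHTED MEANS

Fix an odd integer $d\ge3$. Let $\mathcal N_i$ be the $d\times d$ window centered at $i\in\mathbb Z^2$. We write a patch as $y=(y_0,y')$, where $y_0$ is its central value. If $u(\mathcal N_i)=a$, then $X=v(\mathcal N_i)$ has density $f_a(y)=\prod_kf_{a_k}(y_k)$.

Following Hu et al. (2012), two patches are *similar* if they have the same law, that is, the same original values. Let $j_0=i,j_1,j_2,\dots$ be distinct centers of patches similar to $X$. These patches may overlap.

**Definition 2.1.** A *weight* is a Borel function $W(x,y)\in[0,\infty)$ of two patches. It defines the mean
$$v_n^W(i)=\frac{\sum_{l=0}^nW(X,v(\mathcal N_{j_l}))\,v(j_l)}{\sum_{l=0}^nW(X,v(\mathcal N_{j_l}))},\tag{2}$$
taken to be $\infty$ if the denominator vanishes. The weight is *admissible* if $0<\int W(x,y)(1+|y_0|)f_a(y)\,dy<\infty$ for all $x$ and all original patches $a$.

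Weights may depend on $p$, $\sigma$ and $L$. The weight of NLMixF is admissible once the window is enlarged to contain the pixels used by ROAD. Here we leave out the spatial factor $w_S$, which its authors note can be omitted for mixed noise.

For admissible $W$, we have almost surely
$$v_n^W(i)-u(i)\to b_W(X,a),\qquad b_W(x,a)=\frac{\int W(x,y)(y_0-a_0)f_a(y)\,dy}{\int W(x,y)f_a(y)\,dy}.\tag{3}$$
Indeed, as in (Hu et al., 2016), condition on $X$ and discard the finitely many patches meeting $\mathcal N_i$. The others split, according to their centers modulo $d$, into $d^2$ i.i.d. families, to which the strong law applies. We call $W$ *consistent* at $a$ if $b_W(X,a)=0$ almost surely.

In the next two theorems, $O$ is any nonempty open subset of $(0,L)^{d^2}$, for instance an arbitrarily small neighborhood of a constant patch. The first theorem needs no integrability and allows any tuning with $n$.

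**Theorem 2.1.** *There exist weights $W_n$ such that $v_n^{W_n}(i)\to u(i)$ in probability whenever $u(\mathcal N_i)\in O$, if and only if*
$$pL^2\le24\,q\,\sigma^2.\tag{4}$$

For $L=255$ and $\sigma=10,20,30$, the largest values of $p$ allowed by (4) are about $0.036$, $0.129$ and $0.249$. Of the nine noise levels in Table 4 of (Hu et al., 2012), only $\sigma=30$, $p=0.2$ satisfies (4).

The second theorem shows that there is no freedom in the way the weight depends on the averaged pixel.

**Theorem 2.2.** *An admissible weight is consistent at every $a\in O$ if and only if $W(x,y)=H(x,y')\,Q(y_0)$ almost everywhere for some function $H\ge0$, where*
$$Q(y_0)=1+\frac{p}{2q\sigma^2}\left[\Big(y_0-\frac L2\Big)^2-\frac{L^2}{12}\right].\tag{5}$$

Condition (4) says exactly that $Q\ge0$. For $p=0$ we have $Q=1$, so leaving out the averaged pixel, as the weight $w^0$ of Hu et al. (2012) does, is the only way to be consistent. For $p>0$, the factor $Q$ favors extreme values. It creates an outward bias in the Gaussian pixels, which cancels the pull of the impulses towards mid-gray.

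One might hope that impulse detectors are at least consistent on constant patches. This also fails.

**Theorem 2.3.** *Let $p>0$ and let $W$ be bounded and strictly positive, as is the weight of NLMixF. For all but countably many $r\in[0,L]$, if the original patch is constant and equal to $r$, then $\lim_nv_n^W(i)\ne r$ almost surely.*

These restrictions come from the form (2). Other estimators can be consistent, for instance $(\bar v-pL/2)/q$, where $\bar v$ is the plain mean of the $v(j_l)$.

## 3 OPTIMAL WEIGHTS AND CRITICAL CONTRAST

We now ask how small the bias can be made. For a class $\mathcal A$ of original patches, set
$$\beta(\mathcal A)=\inf_W\sup_{a\in\mathcal A}\operatorname{ess\,sup}|b_W(X,a)|,\qquad\bar\beta(\mathcal A)=\inf_W\sup_{a\in\mathcal A}\mathbb E|b_W(X,a)|,$$
the infima being over admissible weights. Clearly $\bar\beta\le\beta$.

Fix a compact interval $K\subset(0,L)$ and an interior point $r_*$ of $K$. We consider two classes:

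- $\mathcal L_\delta$ consists of the patches with values in $K$ in which adjacent pixels differ by at most $\delta$. This is the kind of regularity on which ROAD relies.
- $\mathcal C_\delta$ consists of the patches with $|a_0-r_*|\le\delta$. Here the filter is told the gray level up to an error $\delta$.

Throughout this section $p\in(0,1)$, $L$, $d$ and $t>0$ are fixed, $\sigma\to0$, and
$$\delta=t\,\delta_*,\qquad\delta_*=(3qL\sigma^2/p)^{1/3}.$$
Put $\zeta(t)=0$ for $t\le1$. For $t>1$, let $\zeta(t)>0$ be the unique solution of
$$3\int_0^te^{-\zeta\theta}(t-\theta)^2\,d\theta=1.\tag{6}$$

**Theorem 3.1.** *For $\mathcal A=\mathcal L_\delta$ and for $\mathcal A=\mathcal C_\delta$,*
$$\beta(\mathcal A)=(\zeta(t)+o(1))\,\sigma^2/\delta_*.$$
*If $t>1$, then also $\bar\beta(\mathcal A)\ge\big(\frac{3p\log t}{2t}+o(1)\big)\sigma^2/\delta_*$.*

On $\mathcal L_\delta$ the constant $\zeta(t)$ is approached by weights using only four pixels:
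$$W(x,y)=\psi\Big(\frac{y_0-y_1}{\delta_*}\Big)\,\mathbf 1\{|y_1-y_2|\le2\delta,\ |y_2-y_3|\le2\delta\}.\tag{7}$$
Here $0,1,2,3$ are the pixels of a $2\times2$ block in cyclic order. The function $\psi$ has compact support, but it *increases* with $|r|$ on $[-t,t]$.

For $t<1$ we can find the exact exponential order on $\mathcal C_\delta$. For $s>0$, with sums over odd $k\ge1$, let
$$S_0=\sum\frac1{\sinh^2ks},\qquad S_1=\sum\frac{\cosh ks}{\sinh^2ks},$$
and define $E$ parametrically by
$$t=\frac{S_0}{S_1},\qquad E(t)=\frac1{4S_1^2}\sum\frac{2ks\coth ks-1}{\sinh^2ks}.\tag{8}$$
We check in Section 4.5 that this defines a positive continuous function on $(0,1)$.

**Theorem 3.2.** *If $0<t<1$, then both $\beta(\mathcal C_\delta)$ and $\bar\beta(\mathcal C_\delta)$ are of the form*
$$\exp\big(-(E(t)+o(1))\,\delta_*^2/\sigma^2\big).$$
*The lower bound also holds for $\mathcal L_\delta$.*

Thus on $\mathcal C_\delta$ the least bias passes from $\exp(-\Theta(\sigma^{-2/3}))$ to $\Theta(\sigma^{4/3})$ as the contrast crosses $\delta_*$.

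The closest earlier result to Theorem 3.2 is due to Polyanskiy and Wu (2020). They approximate the Laplace transform of a Gaussian on a fixed disk by that of a law on $[-M,M]$, and find that the best error is $e^{-\Theta(M^2\log M)}$, which beats truncation. We need a related approximation problem in which the two intervals have comparable lengths, and we determine the constant in the exponent.

## 4 PROOFS OF THE THEOREMS

The letters $c,C$ denote positive constants which may change from line to line.

### 4.1 Reduction to One Pixel

Let $W$ be admissible, fix $x$ and $a'$, and put $\psi(y_0)=\int W(x,y_0,y')f_{a'}(y')\,dy'$. Set
$$\kappa=\frac p{qL\sigma^2},\qquad g=\psi*\phi_\sigma,\qquad A=\int_0^L\psi,\qquad Am=\int_0^Ly\,\psi(y)\,dy,$$
with $m\in[0,L]$ arbitrary if $A=0$. Since $\int\psi(y)(y-r)\phi_\sigma(y-r)\,dy=\sigma^2g'(r)$, the bias $b_W(x,(r,a'))$ equals
$$b_\psi(r)=\sigma^2\,\frac{g'(r)-\kappa A(r-m)}{g(r)+\kappa\sigma^2A}.\tag{9}$$
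Conversely, the weight $W=\psi(y_0)$ has bias $b_\psi(a_0)$.

We use three facts.

(F1) We have $f_r\le C(f_0+f_L)$ for $r\in[0,L]$, so $b_W(x,a)$ is continuous in $a$. Also $f_a>0$ everywhere. Hence, if $|b_W(X,a)|\le\varepsilon$ almost surely for each $a$ in some set, then for almost every $x$ we have $|b_W(x,a)|\le\varepsilon$ on that whole set.

(F2) We have $f_{(r,a')}\ge p\,\pi$, where $\pi(x)=L^{-1}\mathbf 1_{[0,L]}(x_0)f_{a'}(x')$ is a probability density not depending on $r$.

(F3) Let $\mu$ be a locally finite signed measure. Suppose that on an open interval $\mu*\phi_\sigma$ converges absolutely and equals a polynomial $\Pi$ of degree at most 2. Then $\mu$ has density $\Pi-\sigma^2\Pi''/2$. This follows from uniqueness of the two-sided Laplace transform.

By (F1) and (F2), if $\mathcal A$ contains a segment $J\times\{a'\}$, then
$$\beta(\mathcal A)\ge\inf_\psi\sup_J|b_\psi|,\qquad\bar\beta(\mathcal A)\ge\frac p{|J|}\inf_\psi\int_J|b_\psi|.\tag{10}$$

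### 4.2 Proofs of Theorems 2.2 and 2.3

**Proof of Theorem 2.2.** For $\psi=Q$ we have $A=L$, $m=L/2$ and $g'=Q'=\kappa L(r-L/2)$. So (9) vanishes, which proves sufficiency.

Conversely, take an open box $J\times O'\subset O$. By (F1), for almost every $x$ the bias vanishes on the whole box. Fix such an $x$, and $a'\in O'$. By (9) and (F3), $\psi$ is almost everywhere a polynomial with $\psi'=\kappa A(y-m)$. It is nonnegative and nonzero, so $A>0$. Moreover
$$A\Big(m-\frac L2\Big)=\int_0^L\Big(y-\frac L2\Big)\psi(y)\,dy=-\frac{\kappa AL^3}{12}\Big(m-\frac L2\Big).$$
Hence $m=L/2$ and $\psi=(A/L)Q$.

Fix $r_0\in J$ and put
$$H(x,y')=\int W(x,y_0,y')f_{r_0}(y_0)\,dy_0\Big/\int Qf_{r_0}.$$
Then $\int Hf_{a'}=A/L$, so $\Delta=W-HQ$ satisfies $\int\Delta f_a=0$ throughout the box. In one variable, $\int\Delta f_r=0$ on an interval makes $\Delta*\phi_\sigma$ constant there. Then $\Delta$ is constant by (F3), and therefore zero. Apply this to one coordinate at a time, using Fubini's theorem at rational parameters and then continuity. We obtain $\Delta=0$ almost everywhere. ∎

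**Proof of Theorem 2.3.** For each $x$, the function
$$N(x,r)=\int W(x,y)(y_0-r)\prod_kf_r(y_k)\,dy$$
is analytic in $r\in\mathbb R$, because $W$ is bounded. The Gaussian part of $f_r(y_0)$ contributes at most $\sigma\sup W$. For $r>L$, the uniform part contributes at most
$$-(r-L)(p/L)^{d^2}\int_{[0,L]^{d^2}}W(x,y)\,dy.$$
Thus $N(x,r)\to-\infty$ as $r\to\infty$, and $N(x,\cdot)$ has finitely many zeros in $[0,L]$.

Each $x$ therefore belongs to finitely many of the sets $\{x:N(x,r)=0\}$, $r\in[0,L]$. If uncountably many of them had positive Gaussian measure, a sequence of them would have measures bounded below. Some $x$ would then belong to infinitely many, a contradiction. ∎

### 4.3 Proof of Theorem 2.1

If (4) holds, take $W_n=Q(y_0)$. Suppose now that $\kappa L^3>24$ and that consistent weights $W_n$ exist. Consider disjoint patches with original values in a segment $J\times\{a'\}\subset O$.

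Let $\Delta_n(x,r)=\mathbb E_r[\min(1,|v_n^{W_n}(i)-r|)\mid X=x]$. By (F2), $\int\pi(x)\int_J\Delta_n(x,r)\,dr\,dx\to0$. So there are reference patches $x^{(n)}$, with centers $\xi_n\in[0,L]$, such that along a subsequence $\Delta_n(x^{(n)},r)\to0$ for almost every $r\in J$. Call these $r$ *good*. For good $r$,
$$T_n=\frac{\alpha_n\xi_n+\sum_{l=1}^nw_lY_l}{\alpha_n+\sum_{l=1}^nw_l}\to r\quad\text{in probability}.$$
Here $\alpha_n=W_n(x^{(n)},x^{(n)})$, the pairs $(w_l,Y_l)$ are i.i.d., and $Y_l$ has density $f_r$. The law of $w_l$ given $Y_l$ depends on $n$ but not on $r$. Define
$$\mu_n(dy)=n\,\mathbb E[w\mathbf 1_{w\le1}\mid Y=y]\,dy,\qquad\mu_n'(dy)=n\,\mathbb P(w>1\mid Y=y)\,dy.$$

Fix good points $r_0<r_1$. For large $n$, we can multiply $W_n$ by a constant so that
$$\alpha_n+\int(f_{r_0}+f_{r_1})\,d(\mu_n+\mu_n')=\tfrac12.\tag{11}$$
Indeed, the left side is continuous in the constant and tends to 0 with it. Its limit at infinity is at least $2-o(1)$, since the denominator of $T_n$ is positive with probability tending to 1.

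Pass to a subsequence along which $\mu_n\to\mu$ and $\mu_n'\to\mu'$ vaguely, $\alpha_n\to\alpha$, $\mu_n[0,L]\to A$, and $\xi_n$ and $\int_0^Ly\,d\mu_n$ converge. For $r_0<r<r_1$ we have
$$f_r(y)\le Ce^{-c|y|}(f_{r_0}+f_{r_1})(y).$$
Together with (11), this controls the tails of the integrals in Steps 1 and 2.

*Step 1: $\mu=0$ and $\alpha=0$.* Let $r\in(r_0,r_1)$ be good. Since $\mathbb P_r(w>1)=O(1/n)$, the event $\{\max_lw_l\le1\}$ has probability bounded below. Conditionally on it, the pairs remain i.i.d. and $T_n\to r$ in probability. The denominator of $T_n$ then has bounded mean, and the numerator of $T_n-r$ has bounded second moment. This numerator therefore tends to 0 in probability and in mean, which gives
$$\alpha_n(\xi_n-r)+\int(y-r)f_r(y)\,d\mu_n(y)\to0.$$
Consequently $g=\mu*\phi_\sigma$ satisfies $g''=\kappa A+\alpha/(q\sigma^2)$ on $(r_0,r_1)$. By (F3), the density of $\mu$ is a polynomial of degree at most 2, nonnegative on $\mathbb R$, whose coefficient of $y^2$ is $g''/2$. In particular $\mu$ has no atoms, and
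$$A=\mu[0,L]\ge\frac{L^3}{24}\Big(\kappa A+\frac\alpha{q\sigma^2}\Big).$$
As $\kappa L^3>24$, we get $A=\alpha=0$, and so $\mu=0$.

*Step 2: $\mu'=0$.* Otherwise, choose a good $r\in(r_0,r_1)$ and a bounded open interval $\Omega$, at positive distance from $r$, with $\mu'(\Omega)>0$. With probability bounded below, exactly one $w_l$ exceeds 1 and the corresponding $Y_l$ lies in $\Omega$. By Step 1, the other terms contribute $o_P(1)$ to both sums in $T_n$. On this event $T_n=Y_l+o_P(1)$, which contradicts $T_n\to r$.

*Step 3.* By (11), along a subsequence either $\int f_{r_1}d(\mu_n+\mu_n')\ge1/5$ or the same holds for $r_0$. The cases are symmetric, so we treat the first.

On $\{y\le r_1+1\}$ we have $f_{r_1}\le Ce^{-c|y|}f_{r_0}$. Since $\mu=\mu'=0$, it follows that
$$\int_{y\le r_1+1}(1+|y|)f_{r_1}\,d(\mu_n+\mu_n')\to0.$$
So for $r=r_1$, the terms with $Y_l\le r_1+1$ contribute $o_P(1)$ to both sums. But $\sum_l\min(w_l,1)$ has mean in $[1/5,1/2]$ and variance at most $1/2$. By the Paley–Zygmund inequality it exceeds $1/10$ with probability bounded below. On that event $T_n\ge r_1+1-o_P(1)$, although $r_1$ is good. This contradiction ends the proof. ∎

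### 4.4 Proof of Theorem 3.1

From now on we rescale gray levels by $y\mapsto(y-r_*)/\delta_*$. Then $\delta$ becomes $t$, $\sigma$ becomes $h=\sigma/\delta_*\to0$, and $\kappa$ becomes 3. The range $[0,L]$ becomes an interval $\Lambda$ of length $p/(3qh^2)$, whose ends are at distance at least $ch^{-2}$ from the image of $K$. With $G=g+3h^2A$ and $\gamma=b_\psi/h^2$, equation (9) reads
$$G'=3A(r-m)+\gamma G.\tag{12}$$
The bias in the original units is $\gamma\sigma^2/\delta_*$. Both classes contain the segment $[-t,t]\times\{0\}$, so (10) applies to them.

The following lemma shows that weights placed outside $\Lambda$ do not help.

**Lemma 4.1.** *Let $0<\tau<t$, and suppose that $\int_{-t}^t|\gamma|$ stays bounded as $h\to0$. Then $A>0$ for small $h$. Normalize $\psi$ so that $A=1$, and put $g_1=(\psi\mathbf 1_\Lambda)*\phi_h$. Then $G\le Ch^{-2}$ on $[-t,t]$, and $0\le g-g_1\le e^{-c/h^4}$ on $[-\tau,\tau]$.*

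*Proof.* Let $M=\max_{[-t,t]}G>0$. For $y\notin\Lambda$ and $|r|\le\tau$,
$$\phi_h(y-r)\le e^{-c/h^4}\big(\phi_h(y-t)+\phi_h(y+t)\big).$$
So $g-g_1\le2Me^{-c/h^4}$ on $[-\tau,\tau]$. Since $\int g_1=A$, we get $\min_{[-t,t]}G\le CA+2Me^{-c/h^4}$. As $|m|\le Ch^{-2}$, Gronwall's inequality applied to (12) gives $M\le C(\min_{[-t,t]}G+Ah^{-2})$. Hence $M\le CAh^{-2}$, and the claims follow. ∎

**Lower bounds.** We may assume that the lemma applies. Put
$$\bar G(r)=\tfrac12(G(r)+G(-r)),\qquad\Gamma(r)=\max(|\gamma(r)|,|\gamma(-r)|).$$
By (12), $\bar G'\ge3r-\Gamma\bar G$. Since $\bar G(0)\ge0$, the lemma yields
$$1+o(1)\ge2\int_0^\tau\bar G\ge6\int_0^\tau\!\!\int_0^r\theta\exp\Big(-\int_\theta^r\Gamma\Big)d\theta\,dr.$$
If $|\gamma|\le\lambda$, the right side is at least $3\int_0^\tau e^{-\lambda\theta}(\tau-\theta)^2d\theta$. In all cases it is at least $\tau^3\exp(-\int_{-t}^t|\gamma|)$. Letting $h\to0$ and then $\tau\uparrow t$, we obtain
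$$\liminf\,\sup_{[-t,t]}|\gamma|\ge\zeta(t),\qquad\liminf\int_{-t}^t|\gamma|\ge3\log t.$$
Both lower bounds now follow from (10).

**Upper bound for $\mathcal C_\delta$.** Take $\lambda>\zeta(t)$ and put $\Psi(r)=3\int_0^re^{-\lambda\theta}(r-\theta)\,d\theta$. Then $\Psi'=3r-\lambda\Psi$, and $2\int_0^t\Psi<1$ by the definition of $\zeta$. So for some $t'>t$ and $\varepsilon>0$ there is an even, compactly supported $C^1$ probability density $\psi$ equal to $\Psi(|r|)+\varepsilon$ on $[-t',t']$. For small $h$ we have $A=1$ and $m=0$. Uniformly on $[-t',t']$,
$$|\gamma(r)|=\frac{|g'(r)-3r|}{g(r)+3h^2}\to\frac{\lambda\Psi(|r|)}{\Psi(|r|)+\varepsilon}\le\lambda.\tag{13}$$

**Upper bound for $\mathcal L_\delta$.** Use this $\psi$ in (7). Let $Y$ have density $f_a$, and let $\chi$ be the indicator in (7) evaluated at $Y$. The bias is $\mathbb E[\chi N(Y_1)]/\mathbb E[\chi M(Y_1)]$, where
$$N(y_1)=\mathbb E[\psi(Y_0-y_1)(Y_0-a_0)],\qquad M(y_1)=\mathbb E\,\psi(Y_0-y_1).$$
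If $|y_1-a_0|\le t'$, then (13), translated by $y_1$, gives $|N|\le(\lambda+o(1))h^2M$, and also $M\ge q\varepsilon/2$. Considering the event that none of $Y_1,Y_2,Y_3$ is an impulse, we see that $\mathbb E[\chi M(Y_1)]\ge c$.

The uniform part of the density of $Y_0$ has height $3qh^2$, and $\psi'$ is bounded. Hence $|N(y_1)|\le Ch^2(1+|y_1-a_0|)$ for every $y_1$. It remains to show that, uniformly in $a$,
$$\mathbb E\big[\chi\,(1+|Y_1-a_0|)\,\mathbf 1\{|Y_1-a_0|>t'\}\big]\to0.$$
There are three cases.

- If $Y_1$ is not an impulse, the contribution tends to 0 because $|a_1-a_0|\le t<t'$.
- If $Y_1$ is an impulse and one of $Y_2,Y_3$ is not, then $\chi=1$ forces $Y_1$ to lie within $4t$ of that value. The contribution is $O(h^2)$.
- If all three are impulses, then $\chi=1$ has probability $O(h^4)$, while $|Y_1-a_0|=O(h^{-2})$. The contribution is again $O(h^2)$.

The bias is thus at most $(\lambda+o(1))h^2$ in modulus. Let $\lambda\downarrow\zeta(t)$. ∎

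**Remark.** Suppose that $\psi$ has the usual shape of a detector: it is even, nonincreasing in $|r|$ and supported in $\Lambda$. With $A=1$ we then have $m=0$, $g'(t)\le0$ and $g(t)\le1/(2t)$. Hence $|\gamma(t)|\ge6t^2-o(1)$. Since $\zeta(t)<3t^2$, such weights lose more than a factor 2 when $t>1$, and they miss the transition at $t=1$.

### 4.5 Proof of Theorem 3.2

We first check that $s\mapsto t$ in (8) is a decreasing bijection from $(0,\infty)$ onto $(0,1)$. Put $x_k=e^{-ks}$. Then $1/t-1=T/S_0$, where $T=2\sum x_k/(1+x_k)^2$. Let $\langle\cdot\rangle$ denote the average over odd $k$ with weights proportional to $x_k$, and let $\xi=1/(2\cosh s)\le1/2$. We have
$$\langle k\rangle=\coth s,\qquad\langle x_k\rangle=\xi,\qquad\langle kx_k\rangle=\xi\coth2s\ge\tfrac\xi2\coth s.$$
By Jensen's inequality,
$$-\frac{T'}T=\frac{\langle k(1-x_k)(1+x_k)^{-3}\rangle}{\langle(1+x_k)^{-2}\rangle}\le\Big(1-\frac\xi2\Big)(1+\xi)^2\coth s\le\frac{27}{16}\coth s.$$
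On the other hand $-S_0'/S_0\ge2\coth s$, because $k\coth ks\ge\coth s$. So $T/S_0$ increases strictly. It is $O(s)$ as $s\to0$, and $1/t\ge\cosh s$, which proves the claim.

The key step is the following pair of estimates. Part (b) is an analogue, for Gaussian convolutions, of the restricted range inequalities of Mhaskar and Saff (1985). We use the extended maximum principle (Ransford, 1995): a subharmonic function on a bounded domain is nonpositive if it is bounded above and has upper limit at most 0 at all but finitely many boundary points.

**Lemma 4.2.** *Let $0<\tau<R$, $\mathcal E=R^2E(\tau/R)$ and $0<h\le1$.*

*(a) Let $F$ be entire, with $|F(z)|\le e^{(\operatorname{Im}z)^2/(2h^2)}$ for $|z|\le R$ and $|F|\le e^{-\mathcal E/h^2}$ on $[-\tau,\tau]$. For each $R'<R$ we have $|F|\le e^{-c/h^2}$ on $[-R',R']$, where $c=c(\tau,R,R')>0$.*

*(b) Let $\mu$ be a signed measure on $[-\tau,\tau]$ of total variation $\|\mu\|\le e^{\mathcal E/h^2}$. If $F=\mu*\phi_h$ satisfies $|F|\le1$ on $[-R,R]$, then $|F(y)|\le h^{-1}e^{-(|y|-R)^2/(2h^2)}$ for all real $y$ with $|y|\ge R$.*

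*Proof.* Choose $s$ with $S_0/S_1=\tau/R$, and put $\ell=R/S_1$. On the strip $0\le\operatorname{Re}\omega\le s$, define
$$Z(\omega)=\ell\sum\frac{\cosh k\omega}{\sinh^2ks},\qquad D(\omega)=\frac\ell{2\sinh\omega}-\ell\sum\frac{e^{-ks}\sinh k\omega}{\sinh ks},\qquad V=Z+D.$$
These functions change sign under $\omega\mapsto\omega+\mathrm i\pi$. The only singularities are simple poles of $D$ and $V$ on $\mathrm i\pi\mathbb Z$. We have $Z(0)=\tau$, $Z(s)=R$ and $|Z|\le R$. For $\operatorname{Re}\omega>0$, the expansion $1/(2\sinh\omega)=\sum e^{-k\omega}$ gives
$$D=\ell\sum\frac{\sinh k(s-\omega)}{\sinh ks},\qquad V=\ell\sum\frac{\cosh ks\,\cosh k(s-\omega)}{\sinh^2ks}.$$
From these formulas we read the following.

- On the left edge, $Z\in[-\tau,\tau]$ and $D$ is purely imaginary.
- On the right edge, $D=-\mathrm i\operatorname{Im}Z$ and $V\in[-R,R]$.
- On the real interval $(0,s)$, $D$ is positive, $Z$ increases from $\tau$ to $R$, and $V$ decreases from $\infty$ to $R$.

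Since $Z'$ vanishes on $\mathrm i\pi\mathbb Z$, the product $DZ'$ is holomorphic. Define the harmonic function
$$U(\omega)=\operatorname{Re}\int_s^\omega DZ'.$$
It is constant on the left edge, and hence $\mathrm i\pi$-periodic. On the right edge it equals $(\operatorname{Im}Z)^2/2$, whose mean is $\ell^2S_0/4$. The mean of $U$ on vertical lines is affine in $\operatorname{Re}\omega$. Its slope is the constant Fourier coefficient of $DZ'$, namely $\ell^2\sum k\cosh ks/(2\sinh^3ks)$. Comparison with (8) shows that $U=-\mathcal E$ on the left edge. Below we regard $2\pi\mathrm i$-periodic functions as functions of $e^\omega$ on an annulus.

(a) The subharmonic function $h^2\log|F(Z)|-U$ is nonpositive on both edges, hence everywhere. On $[0,s]$, $U$ increases strictly from $-\mathcal E$ to 0. This gives the bound on $[\tau,R']$. Apply the same argument to $F(-z)$.

(b) Consider the subharmonic function
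$$\Phi=h^2\log|hF(V)|+U+\tfrac12\operatorname{Re}(D^2).$$
On the right edge $U+\frac12\operatorname{Re}(D^2)=0$, so $\Phi\le0$ there. Everywhere, the bound on $\|\mu\|$ gives
$$\Phi\le\mathcal E+U-\tfrac12\min_{|r|\le\tau}\operatorname{Re}\big[(Z-r)^2+2D(Z-r)\big].$$
Thus $\Phi\le0$ on the left edge away from the poles. Near $\omega=0$ we have $Z=\tau+O(\omega^2)$, so
$$\operatorname{Re}[2D(Z-r)]=\ell(\tau-r)\operatorname{Re}(1/\omega)+O(1)\ge-C.$$
Hence $\Phi$ is bounded above near 0, and by the sign change also near $\mathrm i\pi$. The extended maximum principle gives $\Phi\le0$.

On the real interval $(0,s]$ we have $d(U+D^2/2)=D\,dV$ and $D=V-Z\ge V-R$. Integrating from $\omega=s$ gives $U+D^2/2\ge(V-R)^2/2$. This proves (b) for $y\ge R$, and reflection gives the case $y\le-R$. ∎

We return to the theorem. Since $\delta_*$ is a constant multiple of $h^2$, the change of units does not affect the exponent.

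**Lower bound.** Let $E'>E(t)$. By (10), it suffices to exclude that $\int_{-t}^t|b_\psi|\le e^{-E'/h^2}$ along a sequence $h\to0$. Suppose this holds. Choose $\tau<t$ and $R>R'>1$ with $R^2E(\tau/R)<E'$. Apply Lemma 4.1, normalize $A=1$, and put
$$\Pi(r)=\tfrac32r^2-3mr+g(0).$$
Its coefficients are $O(h^{-2})$. By (12), $|g-\Pi|\le Ch^{-4}e^{-E'/h^2}$ on $[-t,t]$. Moreover $|g_1(z)|\le h^{-1}e^{(\operatorname{Im}z)^2/(2h^2)}$ for complex $z$.

So for small $h$ the function $F=h^3(g_1-\Pi)$ satisfies the hypotheses of Lemma 4.2(a). Hence $g_1-\Pi\to0$ uniformly on $[-R',R']$, and
$$1\ge\int_{-R'}^{R'}g_1=R'^3+2R'g(0)+o(1)\ge R'^3+o(1).$$
This contradicts $R'>1$.

**Upper bound.** Fix $t<\tau<R<1$ and put $\mathcal E=R^2E(\tau/R)$. Choose $\eta>0$ with $t+\eta\le\tau$ and $R_1=R+2\eta<1$. Let $P(y)$ be $1$ or $y^2$. We claim that for small $h$ there is a signed measure $\nu_P$ on $[-R,R]$ with
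$$\|\nu_P\|\le h,\qquad\big|(P\mathbf 1_{|y|>R_1}-\nu_P)*\phi_h\big|\le e^{-\mathcal E/h^2}\ \text{ on }[-\tau,\tau].\tag{14}$$

Let $\mathcal S\subset C[-\tau,\tau]$ consist of the functions $\nu*\phi_h+\varphi$, where $\nu$ is carried by $[-R,R]$, $\|\nu\|\le1$ and $\|\varphi\|_\infty\le e^{-\mathcal E/h^2}$. This set is convex and has nonempty interior. If $(P\mathbf 1_{|y|>R_1})*\phi_h\notin h\mathcal S$, the Hahn–Banach theorem gives a nonzero signed measure $\mu$ on $[-\tau,\tau]$ such that $F=\mu*\phi_h$ satisfies
$$\int_{|y|>R_1}PF\ge h\Big(\max_{[-R,R]}|F|+e^{-\mathcal E/h^2}\|\mu\|\Big).$$
Normalize $\mu$ so that the expression in parentheses equals 1. By Lemma 4.2(b) the left side is $o(h)$, a contradiction. This proves (14). By symmetrization we may take $\nu_P$ even.

Let $\varrho$ be the uniform density on $[-\eta,\eta]$, and set
$$\psi_P=(P\mathbf 1_{|y|\le R_1}+\nu_P)*\varrho,\qquad\psi=\tfrac32\psi_{y^2}+\alpha\,\psi_1,$$
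where $\alpha$ is chosen so that $\int\psi=1$. Then $\alpha\to(1-R_1^3)/(2R_1)>0$. The terms $\nu_P*\varrho$ are uniformly $O(h)$ and supported in $|y|\le R_1-\eta$. The rest of $\psi$ is at least $\alpha$ there and nonnegative elsewhere. Hence $\psi\ge0$ for small $h$, with $A=1$ and $m=0$.

By (14),
$$g=(\tfrac32y^2+\alpha)*\varrho*\phi_h-\varphi*\varrho,$$
where $|\varphi|\le Ce^{-\mathcal E/h^2}$ on $[-\tau,\tau]$. For $|r|\le t$ this gives
$$g'(r)-3r=-\frac{\varphi(r+\eta)-\varphi(r-\eta)}{2\eta}.$$
By (9), $|b_\psi(r)|\le|g'(r)-3r|/3\le Ce^{-\mathcal E/h^2}$. Finally let $\tau\downarrow t$ and $R\uparrow1$, so that $\mathcal E\to E(t)$. ∎

## 5 CONCLUSIONS

For nonnegative weights depending on two patches, the similarity principle extends to mixed noise on an open set of patches exactly when $pL^2\le24(1-p)\sigma^2$. A consistent admissible weight must contain the factor (5), which balances the impulses instead of rejecting them. For small $\sigma$, the same balance can be achieved locally up to the contrast $\delta_*$, and Theorems 3.1 and 3.2 describe the least bias on the two sides of this value.

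These results concern the limit of many known similar patches. They do not address the variance when few patches are averaged, so they do not contradict the good experimental performance reported for NLMixF. We have not determined the exact order of the bias below $\delta_*$ when the local gray level is unknown.
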